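# Sharp Minimax Regret in the One-Sided-Feedback/Full-Feedback Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Episodic inventory control led Gong and Simchi-Levi to study MDPs with one-sided feedback and with full feedback. For episodes of length $H$ and $T$ steps in total, they proved regret bounds $\tilde O(H^3\sqrt T)$ and $\tilde O(H^2\sqrt T)$, against a lower bound of $\Omega(\sqrt{HT})$. For one-sided feedback we give an algorithm, *Truncated Half-Q-Iteration (THQ)*, with regret $O(H\sqrt T+H^3\log^3(eH))$ under the same assumptions. The leading term has no logarithmic factor, and the state and action spaces may be continuous. We also prove a matching $\Omega(H\sqrt T)$ lower bound. For full feedback with $S$ states and $A$ actions, we show that the minimax regret is $\Theta(\min\{T,\ H\sqrt{T\log A}+\sqrt{HT\log S}\})$. The term in $S$ disappears when the initial states are chosen obliviously.

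## 1 Introduction

A retailer who stocks a quantity and records the sales also learns what every smaller quantity would have earned. Gong and Simchi-Levi [1] turned this observation into the one-sided-feedback model for episodic MDPs. They also studied the full-feedback model, in which every outcome is revealed. We determine the minimax regret of both models up to absolute constants, for all $T$ under full feedback and for $T\ge H^4\log^6(eH)$ under one-sided feedback.

**Motivation.** The one-sided bound of [1] is below the trivial bound $T$ only when $T\gtrsim H^6$, and it exceeds their lower bound by a factor of more than $H^{5/2}$. Their bounds also grow with the logarithm of the number of actions or states. It is natural to ask which of these costs belong to the problem and which to the algorithm.

### 1.1 Prior Work

The closest work is [1], with its journal version [2]. Dann et al. [3] bound the regret under a general feedback graph by the size of its largest acyclic subgraph. With stage-dependent dynamics this size is $H$ for full feedback, but $AH$ for one-sided feedback. Table 1 compares the resulting bounds.

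**Table 1: Regret bounds in the two settings**

| | One-sided feedback | Full feedback |
|---|---|---|
| HQL and FQL [1] | $O(H^3\sqrt{T\log(AT)})$ | $O(H^2\sqrt{T\log(SAT)})$ |
| Feedback graphs [3] | $\tilde O(H\sqrt{AT}+SAH^3)$ | $\tilde O(H\sqrt T+SH^3)$ |
| Lower bound of [1] | $\Omega(\sqrt{HT})$ | $\Omega(\sqrt{HT})$ |
| Theorem 1 | $O(H\sqrt T+H^3\log^3(eH))$ | $O(H\sqrt{T\log A}+\sqrt{HT\log S})$ |
| Theorem 2, large $T$ | $\Omega(H\sqrt T)$ | $\Omega(H\sqrt{T\log A}+\sqrt{HT\log S})$ |

For lost-sales inventory with linear costs, Han et al. [4] obtain $\tilde O(\sqrt{HT})$ regret up to burn-in terms, following an offline bound of Xie et al. [5]. In that special case their dependence on $H$ is better than ours. Theorem 2 shows that it cannot extend to the general one-sided model.

Wan et al. [6] analyze the plug-in policy with observed exogenous inputs, with bounds in terms of an effective dimension. Zamir et al. [7] remove the logarithms from the leading term $H\sqrt{SAT}$ under bandit feedback. Schlisselberg et al. [8] obtain $O(H\sqrt{T\log A})$ for adversarial rewards with full information and known dynamics. Our dynamics are unknown.

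We borrow several ideas:

- Playing the largest surviving action comes from [9, 1], and skipping over constrained stages comes from [1].
- Lowering the confidence level as the sample grows comes from [10, 11].
- Shrinking an interval by convexity is standard in convex bandits [12].
- Our full-feedback proof combines the total-variance argument of [13] with the trajectory trees of [14], which were connected to the plug-in policy in [15].
- Hiding a separate good action at each stage is in the spirit of the stage-dependent lower bounds of [16].

## 2 Preliminaries

There are $K$ episodes of $H$ stages, and $T=HK$. At stage $h$ the agent sees a state $x$ and takes a feasible action $y$. It receives $r_h(x,y,D_h)\in[0,1]$ and moves to $f_h(x,y,D_h)$. The variables $D_h$ are independent across stages and episodes, and their unknown laws depend only on $h$. All functions are measurable, and the agent knows $K$.

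We write $V_h^\pi,Q_h^\pi$ for the value functions of a policy $\pi$ and $V_h^*,Q_h^*$ for the optimal ones. They vanish at stage $H+1$. An adversary who sees the past episodes chooses the initial state $x_1^k$. The adversary is *oblivious* if its choices are independent of the $D_h$'s. If $\pi_k$ is the policy of episode $k$, then
$$\operatorname{Regret}(K)=\mathbb E\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(x_1^k).$$

The symbols $\mathbb E,\mathbb P,\|\cdot\|_4$ refer to the agent's data. The symbols $\mathbf E,\mathbf P$ refer to a fresh episode, with all estimated functions held fixed, and $\hat{\mathbf E}$ is an average over observed episodes. The letters $C,c$ denote positive absolute constants, and $\iota=\log(eH)$.

### 2.1 One-Sided-Feedback

We use the model of [1], identifying each state with its least feasible action.

1. The action set $\mathcal A\subset\mathbb R$ is compact, and $y$ is feasible in state $x\in\mathcal A$ when $y\ge x$.
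2. The reward $r_h(y,D_h)$ and the next state $f_h(y,D_h)$ do not depend on $x$, and $f_h$ is nondecreasing in $y$.
3. Each $Q_h^*(y)$ is concave and has a maximizer $y_h^*$.
4. Playing $y$ reveals $r_h(y',D_h)$ and $f_h(y',D_h)$ for all $y'\le y$.

The realized rewards need no regularity in $y$.

We may assume $\mathcal A=[0,1]$. To see this, rescale so that the convex hull of $\mathcal A$ is $[0,1]$. Implement $y\in[0,1]$ by unbiased random rounding to its two neighbors in $\mathcal A$, using one uniform variable that we include in $D_h$. This rounding is nondecreasing in $y$ and preserves feasibility. It leaves $V_h^*$ unchanged on $\mathcal A$ and interpolates $Q_h^*$ linearly, so all four assumptions still hold.

Define
$$v_h=Q_h^*(y_h^*),\qquad g_h=v_h-Q_h^*,\qquad g_h^\uparrow(y)=g_h(y\vee y_h^*),\qquad g_h^\downarrow(y)=g_h(y\wedge y_h^*),$$
with $v_{H+1}=0$ and $g^\uparrow_{H+1}=0$. Then $g_h=g_h^\uparrow+g_h^\downarrow$. Both parts are convex, $g_h^\uparrow$ is nondecreasing and $g_h^\downarrow$ is nonincreasing. Since $V_h^*=v_h-g_h^\uparrow$, the *shortfall* of action $y$ in state $x$ is
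$$V_h^*(x)-Q_h^*(y)=g_h^\downarrow(y)+g_h^\uparrow(y)-g_h^\uparrow(x).\tag{1}$$
The continuation value $\mathbf E\,V_{h+1}^*(f_h(y,D_h))$ is nonincreasing in $y$ and at most $v_{h+1}$. Hence
$$0\le g_h^\downarrow\le1,\qquad v_h\le v_{h+1}+1.\tag{2}$$

### 2.2 Full-Feedback

After stage $h$ the agent sees $r_h(x,y,D_h)$ and $f_h(x,y,D_h)$ for every pair $(x,y)$. There are $S$ states and $A$ actions, and no further structure is assumed.

## 3 Algorithms

THQ runs in phases $j=J,J-1,\dots,1$, where $J$ is the least positive integer with $2^J\ge\max\{\sqrt{K/H},H\}$. For a large absolute constant $C_0$, set
$$\beta_j=2^{j-J},\qquad N_j=\lceil H^4e^{20j}\rceil,\qquad n_j=\big\lceil C_0\,j\,(H/\beta_j^2+H^2\iota^2)\big\rceil .$$
We drop the index $j$ within a phase. Since $n_1\ge K$, the phases cover all $K$ episodes.

The algorithm keeps a running interval $[a_h,u_h]$ for each stage. In each phase it uses the grid
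$$\mathcal N_h=\{a_h+i(u_h-a_h)/N^2:\ i=0,\dots,N^2-N\},\qquad s_h=\max\mathcal N_h .$$
For $x\le s_h$, let $[x]_h$ be the least grid point that is at least $x$. For $x>s_h$, let $[x]_h=x$.

The *excursion* from $(h,y)$ is the path $z_h=y$, $z_{t+1}=f_t(z_t,D_t)$. It stops at the first time $\sigma>h$ with $z_\sigma\le s_\sigma$, or at $\sigma=H+1$. Given functions $V_t^\pm$ for $t>h$, with $V_{H+1}^\pm=0$, put
$$F_h^\pm(y)=\sum_{t=h}^{\sigma-1}\big(r_t(z_t,D_t)\pm\beta\big)+V_\sigma^\pm(z_\sigma).$$

**Algorithm 1: Truncated Half-Q-Iteration (THQ)**

Start with $[a_h,u_h]=[0,1]$ and $\pi_h\equiv1$ for all $h$. For $j=J,\dots,1$:

1. Play $\pi$ for $n$ episodes, and let $\hat{\mathbf E}$ average over them.
2. For $h=H,\dots,1$:
   - Set $Q_h^\pm(y)=\hat{\mathbf E}F_h^\pm(y)$ for $y\in\mathcal N_h$.
   - Set $w_h=\max_{\mathcal N_h}Q_h^-$ and $u_h'=\max\{y\in\mathcal N_h:Q_h^+(y)\ge w_h\}$.
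   - For $x\le u_h'$, set $V_h^+(x)=w_h$ and $V_h^-(x)=\max\{Q_h^-(y):y\in\mathcal N_h\cap[x,u_h']\}$.
   - For $u_h'<x\le s_h$, set $V_h^\pm(x)=Q_h^\pm([x]_h)$.
3. If $j$ is a power of two and $2^j\ge H$, *move the lower ends* to $a_h'=\min\{y\in\mathcal N_h:Q_h^-(y)\ge w_h-4\beta H\}$. Otherwise set $a_h'=a_h$.
4. Continue with the intervals $[a_h',u_h']$ and the policy $\pi_h'(x)=[x\vee u_h']_h$.

The action played at stage $h$ is at least $u_h$. By monotonicity, the played path stays above every excursion from $\mathcal N_h$, so the feedback reveals all these excursions. They do not depend on the initial states. Backward induction gives $Q_h^+\ge Q_h^-$ and $V_h^+\ge V_h^-$. Hence a maximizer $c_h$ of $Q_h^-$ satisfies $a_h'\le c_h\le u_h'$, and the algorithm is well defined.

**Main Idea of Algorithm 1.** The analysis of HQL charges every stage a confidence width that already contains the errors of all later stages. THQ adds a bonus $\beta$ per simulated stage. Whenever the new running interval is reachable, it cuts the optimistic value down to the best pessimistic value $w_h$. The largest surviving action is then greedy for the truncated values, and an entire episode pays only $O(\beta H)$.

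The estimates of phase $j$ may fail with probability $e^{-\Theta(j)}$, which is a constant in the last phases. Optimal actions are therefore sometimes eliminated, and the analysis bounds the value lost when this happens.

**Algorithm 2: Plug-In**

Play arbitrarily in the first episode. Afterwards let $\hat{\mathbf E}$ average over all past episodes, set $\hat V_{H+1}=0$, and act greedily for
$$\hat Q_h(x,y)=\hat{\mathbf E}\big[r_h(x,y,D_h)+\hat V_{h+1}(f_h(x,y,D_h))\big],\qquad \hat V_h(x)=\max_{y\text{ feasible}}\hat Q_h(x,y).$$

Algorithm 2 is classical, and our contribution is its analysis.

## 4 Main Results

**Theorem 1.**

(a) In the one-sided-feedback setting, THQ satisfies
$$\operatorname{Regret}(K)\le C\big(H\sqrt T+H^3\log^3(eH)\big).$$

(b) In the full-feedback setting, Plug-In satisfies
$$\operatorname{Regret}(K)\le16H\sqrt{T\log(2A)+K\log S}.$$
Against an oblivious adversary its regret is at most $16H\sqrt{T\log(2A)}$, on any finite or infinite state space.

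**Theorem 2.** Let $H,S,A\ge2$ and $K\ge1$, and fix any algorithm.

(a) Some one-sided-feedback problem with three actions and a fixed initial state forces regret at least $c\min\{T,H\sqrt T\}$, even if full feedback is given.

(b) Some full-feedback problem with $S$ states and $A$ actions, and some adversary, force regret at least $c\min\{T,H\sqrt{T\log A+K\log S}\}$. With a fixed initial state, the same holds without the term $K\log S$.

The one-sided minimax regret is therefore $\Theta(H\sqrt T)$ for $T\ge H^4\log^6(eH)$. Up to constants, this covers every $T$ for which the bound on HQL in [1] is nontrivial.

## 5 Overview of Proof

We first analyze one phase of THQ deterministically, then bound its sampling error, and finally combine the phases. Lemmas 4–6 are proved in Appendix B.

A stopping time $\tau$ is one for which $\{\tau>t\}$ is determined by the randomness before stage $t$. The first lemma, a form of which is used in [1], follows from the Bellman equation and optional stopping.

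**Lemma 3 (shortfall decomposition).** For a policy that takes action $y$ at stage $h$, and a stopping time $\tau\in(h,H+1]$,
$$Q_h^*(y)=\mathbf E\Big[\sum_{t=h}^{\tau-1}r_t+\sum_{t=h+1}^{\tau-1}\big(V_t^*(x_t)-Q_t^*(y_t)\big)+V_\tau^*(x_\tau)\Big].$$
In particular, $V_h^*-V_h^\pi$ is the expected sum of the shortfalls of $\pi$ from stage $h$ on.

Fix a phase and condition on the earlier ones. Let $\ell_h(y)=\mathbf E[\sigma-h]\in[1,H]$ be the mean length of the excursion from $(h,y)$. We measure the running intervals by
$$\Lambda=\sum_h\big(g_h^\uparrow(a_h)+g_h^\downarrow(u_h)\big),\qquad \Gamma=\max_h\max_{y\in[a_h,u_h]}g_h(y),\qquad\kappa=\Gamma/N .$$
Here $\Lambda$ is the value lost to wrong eliminations, and $\kappa$ will bound the cost of rounding. Primes denote the same quantities for the new intervals.

The sampling errors are $\zeta_h^\pm(y)=(\hat{\mathbf E}-\mathbf E)F_h^\pm(y)$. Given numbers $\xi_1,\dots,\xi_H\ge0$, consider the condition
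$$|\zeta_h^\pm(y)|\le\tfrac{\beta}{2}\ell_h(y)+\xi_h\quad\text{for all }y\in\mathcal N_h,\tag{3}$$
and define
$$\Xi_h=\max_{h\le m\le H+1}\sum_{t=h}^{m-1}(2\xi_t-\beta),\qquad X=\sum_h\Xi_h,$$
$$\mathcal E=\Lambda+3H^2\kappa+2X,\qquad\Delta=2\beta H+\mathcal E .$$

**Lemma 4.** If (3) holds at all stages $t\ge h$, then $|V_h^\pm-V_h^*|\le\Delta$ on $[0,s_h]$. If (3) holds at every stage, then:

1. $V_1^*-V_1^{\pi'}\le2\Delta$ in every state, and $g_h(u_h')\le2\Delta$ for every $h$.
2. If the lower ends are not moved, then $\Lambda'\le\mathcal E$.
3. If they are moved, then $\Lambda'\le4H\mathcal E$ and $\Gamma'\le8\beta H+2\mathcal E$.

Let $R=8\beta H+H^{1/4}$. We say that the phase *starts well* if $\Lambda+H\kappa\le R$ and $g_h^\uparrow(u_h)\le R$ for all $h$. The main part of the sampling error comes from the stopped martingale
$$M_h(y)=\sum_{t=h}^{\sigma-1}\big(r_t(z_t,D_t)+V_{t+1}^*(z_{t+1})-Q_t^*(z_t)\big).$$
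Its variance can be of order $H\ell_h(y)$. The next lemma shows that the large part of this noise varies with $y$ through one monotone parameter, so it needs no union bound over the grid.

**Lemma 5.** Suppose the phase starts well. There are nondecreasing functions $\rho_h$, with $0\le\rho_h\le H\ell_h$, such that for all $y\le\tilde y$ in $[0,1]$,
$$\mathbf E\,M_h(y)^2\le C(H+R^2)\ell_h(y),$$
$$\mathbf E\big(M_h(\tilde y)-M_h(y)\big)^2\le C\big(\rho_h(\tilde y)-\rho_h(y)+R^2\ell_h(\tilde y)\big).$$

**Lemma 6.** Suppose phase $j$ starts well. There are random variables $\xi_h\ge0$ with $\|X\|_4\le C\beta He^{-5j}$ and the following property. If $|V_t^\pm-V_t^*|\le R$ on $[0,s_t]$ for all $t>h$, then (3) holds at stage $h$.

**Proof of Theorem 1(a).** For the analysis, let all phases run to completion. Subscripts now refer to phases. Put $\epsilon=2^{-J}H$, so that $\epsilon\le1$, $K\epsilon\le H\sqrt T$ and $\beta_jH=2^j\epsilon$.

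Let $X_j$ be given by Lemma 6 if phase $j$ starts well, and let $X_j=0$ otherwise. Define
$$\tilde X_j=2X_j+24\cdot4^je^{-20j}\epsilon,\qquad Y=\sum_{j=1}^J32^j\tilde X_j .$$
Since $64<e^5$, Lemma 6 gives $\|Y\|_4\le C\epsilon$.

*Claim.* On the event $\{Y\le H^{1/4}/2\}$, every phase $j$ has $\mathcal E_j\le Y$ and satisfies (3) at every stage.

Assume the claim for phases $J,\dots,j+1$. Write $\bar{\mathcal E}_j=\max_{i\ge j}\mathcal E_i$, with $\bar{\mathcal E}_{J+1}=0$. Let $i$ be the least power of two with $i>j$ and $2^i\ge H$. By minimality, $2^i\le4^jH^2$.

If $i\le J$, the lower ends were moved in phase $i$. The intervals are nested, so Lemma 4 gives $\Gamma_j\le8\cdot2^i\epsilon+2\bar{\mathcal E}_{j+1}$. If $i>J$, the same bound holds because $\Gamma_j\le H\le2^i\epsilon$. In both cases,
$$3H^2\Gamma_j/N_j\le24\cdot4^je^{-20j}\epsilon+\bar{\mathcal E}_{j+1}.$$

Let $\alpha_k=2^{k+2}$ if $k$ is a power of two, and $\alpha_k=1$ otherwise. Lemma 4 and $\Lambda_J=0$ give $\Lambda_j\le\alpha_{j+1}\bar{\mathcal E}_{j+1}$. Therefore
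$$\bar{\mathcal E}_j\le(\alpha_{j+1}+1)\bar{\mathcal E}_{j+1}+\tilde X_j .$$
The powers of two up to $m$ sum to less than $2m$, so $\prod_{k=2}^m(\alpha_k+1)\le32^m$. Unrolling the recursion gives $\mathcal E_j\le Y$.

It follows that $\Lambda_j+H\kappa_j\le R_j$ and $\Delta_j\le R_j$. For $j<J$, Lemma 4 gives
$$g_h^\uparrow(u_h)\le2\Delta_{j+1}\le8\beta_jH+2Y\le R_j,$$
and for $j=J$ we have $g_h^\uparrow\le H\le R_J$. So phase $j$ starts well. Applying Lemmas 6 and 4 alternately for $h=H,\dots,1$ gives (3) at every stage. This proves the claim.

On this event, an episode of phase $j$ has regret at most $8\beta_jH+2Y$, whatever its initial state. By Markov's inequality, the complementary event has probability at most $16\,\mathbb EY^4/H\le C\epsilon/H$, and on it the total regret is at most $HK$. Hence
$$\operatorname{Regret}(K)\le8\sum_jn_j\beta_jH+CK\epsilon\le C\big(2^JH^2+JH^3\iota^2+H\sqrt T\big).$$
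By the choice of $J$, we have $2^JH^2\le2H\sqrt T+2H^3$. If $2^J\le(eH)^4$, the middle term is at most $6H^3\iota^3$. Otherwise both $J$ and $H\iota^2$ are at most $C2^{J/2}$, and the middle term is at most $C2^JH^2$. ∎

### 5.1 Proofs for Plug-In

Once the initial state and the randomness of an episode are fixed, at most $A^H$ paths are possible, however large the state space is. Along each path, the estimation errors form a martingale in reverse stage order. One exponential moment bound over these paths therefore controls all policies at once. Appendix C gives the proof of Theorem 1(b).

## 6 Example Applications: Inventory Control and More

**Lost sales.** Let $y\in[0,1]$ be the order-up-to level, and let $f_h(y,D)=(y-D)^+$. Take the reward $p_h\min(y,D)-o_h((y-D)^+)$, rescaled to $[0,1]$. Here $p_h\ge0$, and $o_h$ is any known continuous, convex, nondecreasing holding cost.

A concave nonincreasing function of a convex function is concave, so backward induction shows that each $Q_h^*$ is concave. Sales data give one-sided feedback. Theorem 1(a) thus applies directly to the continuous problem, including nonlinear holding costs.

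**Backlogging with several products.** Backlogged demand is observed, so the feedback is full. Suppose costs are rescaled to $[0,1]$, orders come from a menu of $A$ options, and every episode starts from the same inventory. Theorem 1(b) gives regret at most $16H\sqrt{T\log(2A)}$. Continuous demands and lead times enlarge the state space but do not change this bound.

## 7 Conclusion

For large $T$, the one-sided-feedback model has minimax regret $\Theta(H\sqrt T)$, regardless of the size of the action space. Under full feedback without structure, the number of actions costs a factor $\sqrt{\log A}$. The number of states matters only through adaptively chosen initial states.

We have not determined the one-sided rate for $H^2\ll T\ll H^4\log^6(eH)$. Our algorithms also store past episodes, unlike HQL and FQL. The grids of THQ have polynomial size but large degree, and we make no claim about its practical performance.

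# Appendices

## A Proof for Lower Bounds (Theorem 2)

**A common construction.** Let $p=1/(8H)$ and $0<\varepsilon\le p/2$. Set $v_{H+1}=0$ and $v_h=\frac12+(1+\varepsilon)v_{h+1}$, so that $(H-h)/2\le v_{h+1}\le H-h$.

Episodes begin in a *live* state. There is also an absorbing *dead* state with reward $0$. In the live state there are $m\ge2$ candidate actions $y$, with nominal death probabilities $p_y\le2p$. Draw hidden candidates $\theta_1,\dots,\theta_H$ independently and uniformly. At stage $h$, candidate $y$ earns $\frac12+p_yv_{h+1}\in[0,1]$ and leads to death with probability $p_y-\varepsilon\mathbf 1\{y=\theta_h\}$. By backward induction,
$$Q_h^*(\text{live},y)=v_h-\varepsilon v_{h+1}\mathbf 1\{y\ne\theta_h\}.$$

For (a), let $\mathcal A=\{0,\frac12,1\}$, with live state $0$ and dead state $1$. Action $1$ earns nothing and leads to state $1$. The candidates are $0$ and $\frac12$, with $p_0=p$ and $p_{1/2}=2p$. The variable $D_h$ has three values: both candidates die, only $\frac12$ dies, or neither dies. The dynamics are thus monotone. Concavity holds because
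$$Q_h^*(\tfrac12)\ge v_h/2\ge\big(Q_h^*(0)+Q_h^*(1)\big)/2.$$

For (b), all $m=A$ actions are candidates, $p_y=p$, and $D_h$ consists of independent death indicators. Any further states are copies of the dead state.

In both cases the KL divergence of the law of $D_h$ from its nominal law is at most the $\chi^2$ divergence, which is at most $2\varepsilon^2/p$. The other stages carry no information about $\theta_h$. Let $\operatorname{kl}$ denote the KL divergence between Bernoulli laws. By data processing and convexity, a guess of $\theta_h$ based on at most $K$ episodes succeeds with a probability $q$ that satisfies
$$\operatorname{kl}(q,1/m)\le2K\varepsilon^2/p.$$
We have $\operatorname{kl}(2/3,1/m)\ge c\log m$. So $q\le2/3$ if $\varepsilon$ is a small constant times $\min\{p,\sqrt{p\log m/K}\}$.

In (a), the agent can also die on purpose by playing action $1$. Replacing that action, and all later actions of the episode, by action $0$ only increases the reward and loses no information under full feedback. We may therefore assume that a live agent plays only candidates.

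The agent is then live at any given stage with probability at least $1-2pH=3/4$. So it is live and misses $\theta_h$ with probability at least $1/12$. Summing shortfalls, the average regret is at least
$$\frac{K\varepsilon}{12}\sum_{h=1}^H\frac{H-h}2\ge c\min\{T,H\sqrt{T\log m}\}.$$
This proves (a), and it proves (b) for a fixed initial state.

**Adaptive initial states.** Give each state $x$ an independent uniform sign $\theta_x$. Let $D_1$ consist of independent signs, one per state, with means $2\varepsilon\theta_x$, where $\varepsilon\le1/4$. At stage 1 the agent guesses the current state's entry of $D_1$; extra actions duplicate the two guesses. A correct guess earns $1$ at every later stage, and an incorrect guess earns $0$. Guessing $-\theta_x$ thus costs $2\varepsilon(H-1)$.

After $n<K$ episodes, let $U_x$ be the sum of the observed signs of state $x$. The adversary chooses a state that minimizes $|U_x|$. This choice is a function of the agent's data and reveals nothing more.

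The likelihood ratio of the signs of $x$ against fair signs is $(1-4\varepsilon^2)^{n/2}e^{\gamma\theta_xU_x/2}$, where $\gamma=\log\frac{1+2\varepsilon}{1-2\varepsilon}\le5\varepsilon$. For fair signs, Chebyshev's inequality and unimodality of the binomial law give $\mathbb P(|U_x|\le1/\varepsilon)\ge c/(1+\varepsilon\sqrt n)$. Under the true law, therefore,
$$\mathbb P(|U_x|\le1/\varepsilon)\ge ce^{-Cn\varepsilon^2}\ge c/S$$
when $\varepsilon$ is a small constant times $\min\{1,\sqrt{\log S/K}\}$.

By independence across states, the chosen state satisfies $|U_x|\le1/\varepsilon$ with probability at least $c$. In that case each value of $\theta_x$ has posterior probability at least $1/(1+e^5)$. The average regret is thus at least $cK\varepsilon H\ge c\min\{T,H\sqrt{K\log S}\}$. Taking the harder of the two constructions proves (b). ∎

## B Missing Proofs for THQ

### Proof of Lemma 4

**Rounding.** The grid spacing is $(u_t-a_t)/N^2$, and $u_t-s_t=(u_t-a_t)/N$. By convexity, the slopes of $g_t^\uparrow$ on $[a_t,s_t]$ are at most $\Gamma N/(u_t-a_t)$. Also $s_t=(1-1/N)u_t+a_t/N$. Hence
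$$g_t^\uparrow([x]_t)\le g_t^\uparrow(x)+\kappa\ \text{ for }x\ge a_t,\qquad g_t^\downarrow(s_t)\le g_t^\downarrow(u_t)+\kappa.\tag{4}$$
Both inequalities are trivial if $a_t=u_t$.

**Errors along a path.** For the analysis, extend the estimates to $y>s_t$ by
$$Q_t^\pm(y)=V_t^\pm(y)=\mathbf E\big[r_t(y,D_t)\pm\beta+V_{t+1}^\pm(f_t(y,D_t))\big],\qquad\zeta_t^\pm(y)=0.$$
Then $V^+\ge V^-$ still holds. For every $y\in\mathcal N_t\cup(s_t,1]$,
$$Q_t^\pm(y)=\mathbf E\big[r_t(y,D_t)\pm\beta+V_{t+1}^\pm(f_t(y,D_t))\big]+\zeta_t^\pm(y).\tag{5}$$

Call a policy a *grid policy* if it plays a grid point when $x\le s_t$ and plays $x$ otherwise. Each grid action $y_t$ begins an excursion of conditional mean length $\ell_t(y_t)$, and these excursions are disjoint in time. Let $\tau$ be a stopping time with $x_\tau\le s_\tau$ or $\tau=H+1$. Every excursion begun before $\tau$ ends by $\tau$, so (3) gives
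$$\mathbf E\sum_{t=h}^{\tau-1}|\zeta_t^\pm(y_t)|\le\mathbf E\sum_{t=h}^{\tau-1}\big(\tfrac\beta2+\xi_t\big).\tag{6}$$
In particular, the bonuses and errors from stage $h$ to the end have expected total magnitude at most
$$\tfrac32\beta H+\sum_{t\ge h}\xi_t\le2\beta H+X/2.\tag{7}$$

**Comparing two actions.** We claim that for grid points $y'\le y$,
$$Q_h^-(y')-Q_h^+(y)\le g_h(y)-g_h(y')+H\kappa+\Xi_h.\tag{8}$$
This inequality does not involve $\Lambda$, which is why earlier mistakes do not compound.

Run two paths with the same fresh randomness. The upper path $(x_t,y_t)$ starts with $y$ and follows $\pi'$. The lower path $(x_t',y_t')$ starts with $y'$ and follows a grid policy that attains $V^-$. Let $\tau$ be the first $t>h$ with $x_t\le u_t'$, or $H+1$.

By induction, for $h<t<\tau$ we have $y_t'\le[x_t'\vee u_t']_t\le[x_t]_t=y_t$. So the paths stay ordered up to time $\tau$, and (6) applies to both. Before $\tau$ we have $V_t^+(x_t)=Q_t^+(y_t)$. At time $\tau$, the truncation gives $V_\tau^-(x_\tau')\le V_\tau^+(x_\tau)$. Iterating (5) therefore yields
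$$Q_h^-(y')-Q_h^+(y)\le\mathbf E\sum_{t=h}^{\tau-1}\big(r_t'-r_t+2\xi_t-\beta\big)\le\mathbf E\sum_{t=h}^{\tau-1}(r_t'-r_t)+\Xi_h,$$
where $r_t'$ and $r_t$ are the rewards on the two paths.

For $h<t<\tau$, by (1) and (4), the upper path has shortfall at most $g_t^\downarrow(y_t)+\kappa$. The lower path has shortfall at least $g_t^\downarrow(y_t')\ge g_t^\downarrow(y_t)$. Moreover $V_\tau^*(x_\tau)\le V_\tau^*(x_\tau')$. Lemma 3, applied to both paths, bounds the last expectation by $g_h(y)-g_h(y')+H\kappa$. This proves (8).

**The new upper end.** We show that
$$g_h^\downarrow(u_h')\le g_h^\downarrow(u_h)+(H+1)\kappa+\Xi_h.\tag{9}$$
If $u_h'\ge y_h^*\wedge s_h$, this follows from (4). Otherwise the grid point $y=[y_h^*\wedge s_h]_h$ exceeds $u_h'$, so $Q_h^+(y)<w_h=Q_h^-(c_h)$. By (4), $g_h(y)\le g_h^\downarrow(u_h)+\kappa$. Inequality (8) with $y'=c_h$ gives $g_h(c_h)\le g_h(y)+H\kappa+\Xi_h$. Since $g_h^\downarrow(u_h')\le g_h(c_h)$, we obtain (9). The same argument applies at every later stage.

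**Accuracy of the values.** Let $b_t$ be the point of $[a_t,u_t']$ nearest to $y_t^*$, and let $\pi_t^\circ(x)=[x\vee b_t]_t$. Both $\pi^\circ$ and $\pi'$ are grid policies, and by construction
$$V_t^-(x)\ge Q_t^-(\pi_t^\circ(x)),\qquad V_t^+(x)\le Q_t^+(\pi_t'(x)).$$
By (1) and (4), the shortfall of $\pi^\circ$ at stage $t$ is at most
$$g_t(b_t)+\kappa=g_t^\uparrow(a_t)+g_t^\downarrow(u_t')+\kappa.$$
By (9), these shortfalls sum over $t\ge h$ to at most $\Lambda+3H^2\kappa+X$. Iterating (5) along the two policies and using (7), we get
$$V_h^*-\Delta\le V_h^-\le V_h^+\le V_h^{\pi'}+\Delta\le V_h^*+\Delta .$$
Fixing the first action gives $|Q_h^\pm-Q_h^*|\le\Delta$ on $\mathcal N_h$ in the same way. This proves the first assertion of the lemma and the bound on $V_1^*-V_1^{\pi'}$.

Since $w_h=V_h^-(0)\ge v_h-\Delta$ and $Q_h^+(u_h')\ge w_h$, we have $g_h(u_h')\le2\Delta$. This completes item 1. Summing (9) over $h$ proves item 2.

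**The new lower end.** Suppose the lower ends are moved. Then $g_h(a_h')\le2\Delta+4\beta H=8\beta H+2\mathcal E$, and convexity gives the bound on $\Gamma'$. It remains to show that
$$g_h^\uparrow(a_h')\le g_h^\uparrow(a_h)+\kappa+2\mathcal E.\tag{10}$$

This is clear if $a_h'\le y_h^*\vee a_h$. Otherwise the grid point $y=[y_h^*\vee a_h]_h$ satisfies $y\le a_h'$ and $g_h(y)\le g_h^\uparrow(a_h)+\kappa$. If $y=a_h'$, we are done. If $y<a_h'$, then $Q_h^-(y)<Q_h^-(c_h)-4\beta H$, and so
$$g_h^\uparrow(a_h')\le g_h(c_h)\le g_h(y)+2\Delta-4\beta H=g_h(y)+2\mathcal E.$$
This proves (10). Summing (9) and (10) gives $\Lambda'\le\mathcal E+H(\kappa+2\mathcal E)\le4H\mathcal E$. ∎

### Proof of Lemma 5

For $t>h$, let $G_t=g_t^\uparrow(z_t)\mathbf 1\{t\le\sigma\}$, and define $\rho_h(y)=\sum_{t>h}\mathbf E\,G_t\le H\ell_h(y)$. Tildes refer to the excursion from $\tilde y\ge y$. Monotonicity gives $z_t\le\tilde z_t$ and $\sigma\le\tilde\sigma$. Hence $G_t\le\tilde G_t$, and both $\rho_h$ and $\ell_h$ are nondecreasing.

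Let $\mathbf E_t$ condition on the randomness before stage $t$. Then
$$M_h(y)=\sum_{t=h}^H\mathbf 1\{t<\sigma\}(r_t-\mathbf E_tr_t)-\sum_{t=h}^H(G_{t+1}-\mathbf E_tG_{t+1}).$$
The first sum has second moment at most $\ell_h(y)$. For the second sum, write the Bellman equation as
$$\mathbf E\,g_{t+1}^\uparrow(f_t(z,D_t))=g_t^\uparrow(z)+g_t^\downarrow(z)+\mathbf E\,r_t(z,D_t)+v_{t+1}-v_t.\tag{11}$$

Put $d_t=\tilde G_t-G_t\ge0$. There are three cases.

- If $h<t<\sigma$, subtract (11) at $z_t$ from (11) at $\tilde z_t$. By (2), $\mathbf E_td_{t+1}\ge d_t-2$.
- If $\sigma\le t<\tilde\sigma$, then (11) and (2) give $\mathbf E_td_{t+1}\ge\tilde G_t-1\ge d_t-1$.
- If $t=\tilde\sigma$, then $d_t\le R$ because the phase starts well. After that time $d_t=0$.

In the first two cases $d_t^2-(\mathbf E_td_{t+1})^2\le4d_t$. Martingale increments are orthogonal and $d_{H+1}=0$, so shifting the index gives
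$$\mathbf E\Big(\sum_{t=h}^H(d_{t+1}-\mathbf E_td_{t+1})\Big)^2\le\sum_{t=h+1}^H\mathbf E\big[d_t^2-(\mathbf E_td_{t+1})^2\big]\le4\big(\rho_h(\tilde y)-\rho_h(y)\big)+R^2 .$$
Since $R\ge1$, this proves the second inequality of the lemma. The same computation with $d_t=G_t$ gives the bound $4\rho_h(y)+R^2$, which proves the first. ∎

### Proof of Lemma 6

**Concentration inequalities.** Let $\mathcal F$ be a class of $q$ centered functions of an episode, each bounded by $B$ in absolute value and of variance at most $\nu$. Bernstein's inequality says that for each $\phi\in\mathcal F$ and $\omega>0$,
$$\mathbb P\big(|\hat{\mathbf E}\phi|>\sqrt{2\nu\omega/n}+B\omega/n\big)\le2e^{-\omega}.$$
A union bound and integration give
$$\Big\|\max_{\phi\in\mathcal F}|\hat{\mathbf E}\phi|\Big\|_4\le C\Big(\sqrt{\nu\log(2q)/n}+B\log(2q)/n\Big).\tag{12}$$
Talagrand's inequality, in Bousquet's form [17], implies that $Z=\max_{\phi\in\mathcal F}\hat{\mathbf E}\phi$ satisfies
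$$\mathbb P\big(Z>2\mathbb EZ+\sqrt{2\nu\omega/n}+2B\omega/n\big)\le e^{-\omega}.\tag{13}$$

Put $L=20j$ and $W=H+R^2\iota^2$. Below, $\delta$ denotes a number that may change between occurrences, depends only on $C_0$, and tends to $0$ as $C_0\to\infty$. We have $W\le C(H+\beta^2H^2\iota^2)$ and $n\ge2C_0jH^{3/2}\iota/\beta$. With the definitions of $n$ and $N$, these give
$$\sqrt{LW/n}\le\delta\beta,\qquad LH(\sqrt H+R)\iota/n\le\delta\beta,\qquad\log N\le CL\iota.\tag{14}$$

**Decomposition.** By (1), $V_t^*(z)-Q_t^*(z)=g_t^\downarrow(z)$. Hence
$$M_h(y)=\sum_{t=h}^{\sigma-1}r_t+V_\sigma^*(z_\sigma)-Q_h^*(y)+\sum_{h<t<\sigma}g_t^\downarrow(z_t),$$
and $|M_h(y)|\le2H$ by (2). Therefore $F_h^\pm(y)=Q_h^*(y)+M_h(y)+\Phi_h^\pm(y)$, where
$$\Phi_h^\pm(y)=\pm\beta(\sigma-h)-\sum_{h<t<\sigma}g_t^\downarrow(z_t)+(V_\sigma^\pm-V_\sigma^*)(z_\sigma).$$
In the middle sum $z_t>s_t$, so by (4) that sum is at most $\Lambda+H\kappa\le R$. Let $\tilde\Phi_h^\pm$ be $\Phi_h^\pm$ with its last term clipped to $[-R,R]$. Then $|\tilde\Phi_h^\pm|\le3R$. Define
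$$\xi^0=\max_{h,\,y\in\mathcal N_h,\,\pm}\Big(|(\hat{\mathbf E}-\mathbf E)\tilde\Phi_h^\pm(y)|-\tfrac\beta4\ell_h(y)\Big)^+,$$
$$\xi_h=\xi^0+\max_{y\in\mathcal N_h}\Big(|\hat{\mathbf E}M_h(y)|-\tfrac\beta4\ell_h(y)\Big)^+.$$
If $|V_t^\pm-V_t^*|\le R$ on $[0,s_t]$ for all $t>h$, the clipping is inactive and (3) holds at stage $h$. It remains to bound $X$.

**Step 1: the bounded part.** Fix $h<t$ and $y\in\mathcal N_h$, and let $p_t=\mathbf P(\sigma=t)$. The variable $\mathbf 1\{\sigma=t\}\tilde\Phi_h^\pm(y)$ is determined by $D_h,\dots,D_{t-1}$ and by the function $V_t^\pm$ on $[0,s_t]$. That function is computed from the data of stages $t,\dots,H$ alone.

Conditionally on those data, Bernstein's inequality bounds the deviation of this variable's average by $CR(\sqrt{p_t\omega/n}+\omega/n)$, except with probability $2e^{-\omega}$. By Cauchy–Schwarz,
$$\sum_{t>h}\sqrt{p_t}\le\Big(\sum_{t>h}(t-h)p_t\Big)^{1/2}\Big(\sum_{i=1}^H\frac1i\Big)^{1/2}\le\sqrt{\ell_h(y)\,\iota}.$$

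For $\mu\ge0$, take $\omega=(L+\log(4H^6N^2))(1+\mu)\le CL\iota(1+\mu)$, and take a union bound over $h$, $t$, $y$ and the sign. By (14), except with probability $H^{-4}e^{-L(1+\mu)}$, we have for all $h$ and $y$
$$|(\hat{\mathbf E}-\mathbf E)\tilde\Phi_h^\pm(y)|\le\delta\beta\big(\sqrt{\ell_h(y)(1+\mu)}+1+\mu\big)\le\tfrac\beta4\ell_h(y)+\beta\mu.$$
Integrating this tail gives $\|\xi^0\|_4\le C\beta e^{-L/4}/H$.

**Step 2: chaining at one stage.** For $m\ge1$, let $\mathcal Y=\{y\in\mathcal N_h:\ell_h(y)\le m\}$ and $U_m=\max_{y\in\mathcal Y}|\hat{\mathbf E}M_h(y)|$, with $U_m=0$ if $\mathcal Y$ is empty. Let $i_0$ be the least nonnegative integer with $2^{-i_0}H\le R^2$. Then $i_0\le C\iota$.

For each $i\le i_0$, cut $[0,Hm]$ into $2^i$ equal pieces. For each piece that meets $\rho_h(\mathcal Y)$, choose a representative $y\in\mathcal Y$ with $\rho_h(y)$ in that piece. Every $M_h(y)$ with $y\in\mathcal Y$ telescopes along its representatives. By Lemma 5, the terms are as follows:

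- There is one root term, of variance at most $CWm$.
- At each level $1\le i\le i_0$ there are at most $2^i$ possible links, each of variance at most $C2^{-i}Hm$.
- There are at most $N^2$ final links, each of variance at most $CR^2m$.

All terms are bounded by $4H$. Summing (12) over the levels and using (14),
$$\|U_m\|_4\le C\sqrt{\frac{m(W+R^2\log N)}n}+\frac{CH(\iota^2+\log N)}n\le\gamma\sqrt m,\qquad\text{where }\gamma=\delta\beta.$$
Now use $(U-a)^+\le U^4/a^3$ and sum over $m=1,2,4,\dots$. This gives
$$\mathbb E\max_{y\in\mathcal N_h}\big(|\hat{\mathbf E}M_h(y)|-\gamma\ell_h(y)\big)^+\le\sum_m\mathbb E\,(U_m-\gamma m/2)^+\le16\gamma.\tag{15}$$

**Step 3: blocks of stages.** Fix $h$ and a power of two $m\le2H^2$. Let $\mathcal F_m$ consist of all sums $\phi=\sum_{t\in I}\pm M_t(y_t)$, with arbitrary signs, such that
$$I\subset\{h,\dots,\min(h+m-1,H)\},\qquad y_t\in\mathcal N_t,\qquad\sum_{t\in I}\ell_t(y_t)\le m.$$
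Let $Z_m=\max_{\phi\in\mathcal F_m}\hat{\mathbf E}\phi$. Then $|\phi|\le2Hm$, and (15) gives $\mathbb EZ_m\le17\gamma m$.

To bound the variance of $\phi$, take $t<t'$ in $I$ and abbreviate $\ell_t=\ell_t(y_t)$. Let $z$ and $\sigma$ describe the excursion from $(t,y_t)$. The increments of $M_t(y_t)$ before stage $t'$ are independent of $M_{t'}(y_{t'})$. The remaining increments sum to $\mathbf 1\{\sigma>t'\}M_{t'}(z_{t'})$. By Lemma 5, this sum has second moment at most $CW\,\mathbf E(\sigma-t')^+\le CW\ell_t$.

By independence and Markov's inequality,
$$\mathbf E\big[\mathbf 1\{\sigma>t'\}M_{t'}(y_{t'})^2\big]\le CW\ell_{t'}\,\frac{\ell_t}{t'-t}.$$
By Cauchy–Schwarz, the covariance of $M_t(y_t)$ and $M_{t'}(y_{t'})$ is thus at most $CW\ell_t\sqrt{\ell_{t'}/(t'-t)}$ in absolute value. Summing, with Cauchy–Schwarz over $t'$, gives
$$\mathbf E\phi^2\le CWm^{3/2}\sqrt{1+\log m}\le CWm^{7/4}.$$

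Apply (13) with $\omega=Lm^{1/4}(1+\mu)$, and use (14) and $m^{1/4}\le2\sqrt H$. For $C_0$ large enough,
$$\mathbb P\big(Z_m>\beta m(1+\mu)/8\big)\le e^{-Lm^{1/4}(1+\mu)}\qquad\text{for all }\mu\ge0.$$
Therefore
$$\sum_m\big\|(Z_m-\beta m/8)^+\big\|_4\le C\beta\sum_mm\,e^{-Lm^{1/4}/4}\le C\beta e^{-L/4}.$$

**Step 4: the bound on $X$.** Consider a window of $q\ge1$ stages in the definition of $\Xi_h$. Let $I$ be the set of its stages with $\xi_t>\xi^0$, and let $y_t$ attain the maximum that defines $\xi_t$. Let $m$ be the least power of two that is at least $\max\{q,\sum_{t\in I}\ell_t(y_t)\}$. Then $m\le2H^2$, and the sum over the window is at most
$$2H\xi^0+2\Big(Z_m-\tfrac\beta4\sum_{t\in I}\ell_t(y_t)-\tfrac\beta2q\Big)\le2H\xi^0+2(Z_m-\beta m/8)^+.$$
Steps 1 and 3 now give $\|\Xi_h\|_4\le C\beta e^{-L/4}$. Summing over $h$ gives $\|X\|_4\le C\beta He^{-5j}$. ∎

## C Missing Proofs for Plug-In

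**Proof of Theorem 1(b).** Let $\eta=H\log(2A)+\log S$, omitting $\log S$ if the adversary is oblivious. We show that the episode played after $n\ge1$ observed episodes has expected regret at most $8H\sqrt{\eta/n}$. This is trivial if $n<16\eta$. So assume $n\ge16\eta$, and put $\lambda=\sqrt{n\eta}/H\le n/(4H)$.

Let $F_h(x,y)=r_h(x,y,D_h)+\hat V_{h+1}(f_h(x,y,D_h))\in[0,H]$, and let $\nu_h(x,y)$ be its variance under $\mathbf E$. Define
$$\zeta_h=(\hat{\mathbf E}-\mathbf E)F_h,\qquad\psi_h=|\zeta_h|-\lambda\nu_h/n .$$

**A bound over all paths.** The function $\hat V_{h+1}$ depends only on the data of stages after $h$. Condition on those data, and use $e^z\le1+z+z^2$ for $|z|\le1$. This shows that $e^{\lambda\psi_h(x,y)}$ has conditional expectation at most $2$. Integrating out the stages in increasing order gives, for every fixed sequence of state-action pairs,
$$\mathbb E\exp\Big(\lambda\sum_h\psi_h(x_h,y_h)\Big)\le2^H.$$

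Let $Z(x)=\mathbf E\max\sum_h\psi_h(x_h,y_h)$, where the maximum is over the at most $A^H$ feasible paths from $x$ in a fresh episode. These paths do not depend on the data. Jensen's inequality gives $\mathbb Ee^{\lambda Z(x)}\le(2A)^H$ for each $x$. If the adversary is adaptive, we also sum over the $S$ initial states. In both cases, Jensen's inequality gives
$$\mathbb E\,Z(x_1^{n+1})\le\eta/\lambda .\tag{16}$$

**Total variance.** Run any policy $\pi$, possibly dependent on the data, from $x$ in a fresh episode. Put $B_\pi=\mathbf E\sum_h|\zeta_h(x_h,y_h)|$ and
$$U_h=H-\sum_{t<h}r_t-\hat V_h(x_h)\in[0,H].$$
The conditional variance of $U_{h+1}$ is $\nu_h(x_h,y_h)$. Since $\hat V_h\ge\hat Q_h$ on feasible pairs, $\mathbf E_hU_{h+1}\ge U_h-|\zeta_h(x_h,y_h)|$. Hence
$$\mathbf E\sum_h\nu_h(x_h,y_h)\le H^2+\sum_h\mathbf E\big[U_h^2-(\mathbf E_hU_{h+1})^2\big]\le H^2+2HB_\pi .$$
It follows that $B_\pi\le Z(x)+\frac\lambda n(H^2+2HB_\pi)$. Because $2\lambda H/n\le1/2$, this gives
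$$B_\pi\le2Z(x)+2\lambda H^2/n.$$

**Regret.** Let $\hat\pi$ be the greedy policy. Telescoping $\hat V$ along $\pi^*$ and along $\hat\pi$ gives $V_1^*(x)-\hat V_1(x)\le B_{\pi^*}$ and $\hat V_1(x)-V_1^{\hat\pi}(x)\le B_{\hat\pi}$. By (16), the expected regret of the episode is at most
$$4\eta/\lambda+4\lambda H^2/n=8H\sqrt{\eta/n}.$$
Summing over the episodes,
$$\operatorname{Regret}(K)\le H+8H\sqrt\eta\,(2\sqrt K-1)\le16H\sqrt{K\eta}.\qquad∎$$
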